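# Equilibrium Selection by Public Signals in a Recurrent Epidemic on a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** When precautions against an epidemic are a local public good, one public announcement is consistent with many equilibria. Pathak and Kulkarni showed that the aggregate effort it induces is a network term times a persuasion term, and that the signal does not affect the network term. We ask whether a sequence of announcements can affect it. In our model the infection level is a two-state Markov chain, individuals revise their efforts one at a time by myopic best response, and the government maximizes long-run average effort from the worst initial equilibrium. The effort of an isolated individual is positive and increasing in the belief, and $r>1$ is the ratio of its largest value to its smallest. As the infection level becomes persistent, the government's value converges to the static persuasion term times a new graph parameter. This parameter is the least independence number of an induced subgraph such that every other vertex is completely joined to at least $\lceil r\rceil$ of its components. The limit is attained by policies that do not depend on the network and observe only aggregate effort. It equals the value of the best equilibrium on chordal and claw-free graphs for every $r>1$, and on all planar graphs exactly when $r>3$. The results concern the long run on a fixed network and give no useful bound on the time required.

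## 1 Introduction

Epidemics come in waves, and a government addresses the public many times during their course. People do not choose their precautions afresh after each bulletin. They adjust at different moments, in response to the news and to what their contacts are already doing. A passing scare can therefore change who takes precautions and who relies on others, and the change may outlast the scare.

Pathak and Kulkarni [1] study a single announcement made to individuals who play a public goods game on a graph $G$. They show that aggregate effort is the product of a network term and the effort of an isolated individual, and that signals act only on the second factor. The network term is the independence number $\alpha(G)$ for an optimistic government, which expects the best equilibrium. It is a constant $m(G)$ for a pessimistic government, which expects the worst. The gap can be much larger than anything persuasion achieves: on a star with $n$ vertices the two terms are $n-1$ and $1$.

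In this paper we ask *how much of this gap a government can close by broadcasting over time*. We retain the payoffs of [1] and its assumption that an isolated individual exerts a positive effort which increases with the belief. The infection level is now redrawn with probability $\eta>0$ in each period, and one randomly chosen individual per period switches to a myopic best response. The government cannot address individuals separately, make payments, or choose who revises.

Our main result determines the government's long-run value from the worst initial equilibrium, on every network, as $\eta\to0$. The value is again a product, with the same persuasion term as before. The network term is new, and we call it the *shield number*. It depends on preferences only through the integer $\lceil r\rceil$, where $r$ is the ratio of an isolated individual's efforts at the high and low infection levels. Thus news that can move effort by one percent selects among equilibria as well, in the long run, as news that can double it.

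We also show that, for every $\eta>0$, the shield number is exactly the network term that a finite campaign of announcements can guarantee permanently. Finally, we compute the worst ratio of the shield number to $\alpha(G)$ on every class of networks closed under deleting vertices.

### 1.1 Related works

The underlying game is due to Bramoullé and Kranton [2], and Pandit and Kulkarni [3] identify its largest equilibrium effort. For fixed payoffs, [2] relates stable equilibria to maximal independent sets in which every outsider has at least two neighbours. Bramoullé, Kranton and D'Amours [4] analyse the game through the potential function that we use. Bervoets and Faure [5] characterize stable components of equilibria, and Misiak and Dziubiński [6] study the speed of random-order best responses. Shields generalize the independent sets of [2], but our criterion differs from stability: arbitrarily weak news can dislodge a set of local maxima of the potential (Example 2).

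Dall'Asta, Pin and Ramezanpour [7] select among maximal independent sets in a binary version of the game, using a planner who can flip individual actions. Selection through common shocks and staggered revisions appears in Burdzy, Frankel and Pauzner [8]. The work closest to ours in aim is that of Koh, Sanguanmoo and Uzui [9]. They show that dynamic public information closes the gap between the best and worst equilibria in binary-action coordination games with forward-looking players. Our players are myopic and their actions are substitutes on a network. Here a gap can remain, and we compute it.

Persuasion of one receiver about a Markov state is studied in [10, 11, 12]. In particular, Lehrer and Shaiderman [12] examine when the static value is attainable in the long run. One of our combinatorial moves is the token sliding of Hearn and Demaine [13], and the role of even cycles in such reconfiguration problems is known from [14].

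### 1.2 Organization of the paper

Section 2 recalls the static theory and Section 3 sets up the model. Section 4 states and illustrates the results, which are discussed in Section 5. The proofs are in Appendix A.

## 2 Preliminaries and notation

### 2.1 Public goods game on networks

Individuals are the $n$ vertices of a simple graph $G=(V,E)$, and $N_i$ is the set of neighbours of $i$. For an effort profile $x\ge0$, write
$$\mathcal E_i(x)=x_i+\sum_{j\in N_i}x_j,\qquad |x|=\sum_{i\in V}x_i .$$
At infection level $\iota\in\{h,l\}$, individual $i$ receives $b(\mathcal E_i(x);\iota)-cx_i$, where $b(\cdot\,;\iota)$ is increasing and strictly concave. If the probability of $h$ is $\mu$, the *unilateral effort* $e^*(\mu)$ solves
$$\mu\, b'(e^*;h)+(1-\mu)\,b'(e^*;l)=c .$$

Let $\mathrm{BR}_{i,a}(x)$ be the profile obtained from $x$ by replacing $x_i$ with $\max\{0,\,a-\sum_{j\in N_i}x_j\}$. We call this a *revision by $i$ at target $a$*. The best response at belief $\mu$ is the revision at target $e^*(\mu)$ [2].

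Each maximal independent set $I$ gives a *specialized* equilibrium $e^*(\mu)\mathbf 1_I$. The equilibrium set scales with $e^*(\mu)$. Its largest aggregate effort is $\alpha(G)e^*(\mu)$ [3], and we write $m(G)e^*(\mu)$ for its smallest.

### 2.2 Bayesian persuasion

A public signal can induce any distribution of posteriors whose mean is the current belief, and no other [15]. Let $C_{e^*}$ be the least concave function above $e^*$ on $[0,1]$. By [1, Theorem 1] and [15], the optimal aggregate efforts of the optimistic and pessimistic governments at prior $\mu_0$ are
$$\alpha(G)\,C_{e^*}(\mu_0)\qquad\text{and}\qquad m(G)\,C_{e^*}(\mu_0). \tag{1}$$

## 3 Model

### 3.1 Setting

The following assumption corresponds to Assumptions 1 and 2 of [1] and is in force throughout.

**Assumption 1.** The function $e^*$ is continuous and strictly increasing on $[0,1]$, and $e^*(0)>0$.

We choose units so that $e^*(0)=1$, fix a prior $\mu_0\in(0,1)$, and put
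$$r=e^*(1),\qquad k=\lceil r\rceil\ge2,\qquad e_0=e^*(\mu_0),\qquad X=[0,r]^V .$$

The first infection level is drawn from the prior. Between periods it is redrawn from the prior with probability $\eta\in(0,1]$, and otherwise stays the same. Individuals learn about it only from the government's signals.

Period $t\ge1$ begins with a profile $x^t\in X$. The government sends a public signal, which produces the belief $\mu_t$. An individual $i_t$ is then chosen uniformly and independently, and best responds to the current belief and profile:
$$x^{t+1}=\mathrm{BR}_{i_t,\,e^*(\mu_t)}(x^t).$$

### 3.2 The government's problem

As in [1], the government has commitment power. A *policy* $\pi$ is therefore a rule, possibly using public randomization, that chooses the distribution of $\mu_t$ after each history subject to
$$\mathbb E[\mu_t\mid\text{history before period }t]=(1-\eta)\mu_{t-1}+\eta\mu_0 . \tag{2}$$
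The government is *silent* when it sets $\mu_t$ equal to the right-hand side. Unless stated otherwise, a policy may depend on $G$ and on all profiles so far.

**Definition 1 (Pessimistic long-run value).** For an initial profile $x^1=x$, let
$$\mathcal O_\eta(\pi,x)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|x^t| .$$
The pessimistic value is $\mathcal V_\eta(G)=\sup_\pi\inf_x\mathcal O_\eta(\pi,x)$, where $x$ ranges over the equilibria at belief $\mu_0$.

## 4 Results

### 4.1 Structural characterization of the long-run value

A vertex is *completely joined* to a set if it is adjacent to every member of that set.

**Definition 2 (Shield).** A set $U\subseteq V$ is a *$k$-shield* if every vertex outside $U$ is completely joined to at least $k$ connected components of the induced subgraph $G[U]$. The *shield number* is
$$s_k(G)=\min\{\alpha(G[U]) : U\text{ is a $k$-shield}\}.$$

The set $V$ is always a shield. A maximum independent set of a shield meets each of its components, and so is maximal in $G$. Hence
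$$m(G)\le s_2(G)\le s_3(G)\le\dots\le\alpha(G).$$

**Theorem 1 (Decomposition of the long-run value).** *For every network $G$,*
$$\lim_{\eta\to0}\mathcal V_\eta(G)=s_k(G)\,C_{e^*}(\mu_0).$$
*More precisely:*

1. *(No policy does better.) There is a specialized equilibrium $x$ at belief $\mu_0$ such that*
$$\limsup_{\eta\to0}\ \sup_\pi\ \mathcal O_\eta(\pi,x)\le s_k(G)\,C_{e^*}(\mu_0).$$
2. *(One family of policies serves all networks.) There are policies $\pi_\eta$, which depend only on $e^*,\mu_0,\eta$ and observe only the aggregate effort, such that for every $G$,*
$$\liminf_{\eta\to0}\ \inf_{x\in X}\ \mathcal O_\eta(\pi_\eta,x)\ge s_k(G)\,C_{e^*}(\mu_0).$$

The next result needs no limit in $\eta$. A *finite campaign* is a policy that almost surely is silent from some period on.

**Theorem 2 (Permanent effect of a finite campaign).** *Fix $G$ and $\eta\in(0,1]$. There is a finite campaign under which, from every initial profile in $X$, the aggregate effort converges almost surely to a limit of at least $s_k(G)e_0$. From the equilibrium in Theorem 1(1), every finite campaign has $\limsup_t|x^t|\le s_k(G)e_0$ almost surely.*

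Both theorems rest on a deterministic statement about where revisions can lead.

**Proposition 1 (Reachable profiles).**

1. *Let $U$ be a $k$-shield and $I$ a maximum independent set of $G[U]$. Starting from $e_0\mathbf 1_I$, no sequence of revisions at targets in $[1,r]$ gives positive effort to a vertex outside $U$.*
2. *From every $x\in X$, some finite sequence of revisions at targets in $(1,r)$, the last of them at $e_0$, leads to $e_0\mathbf 1_J$, where $J$ is a maximum independent set of $G[U]$ for some $k$-shield $U$.*

The idea behind part 2 is as follows. If one individual revises when the news is slightly worse, and a neighbour revises when it is slightly better, a little effort passes from the second to the first. Repeating this slides a full unit of effort along an edge. A cycle of such transfers on a four-vertex path can also merge two units into one, however close $r$ is to $1$. Once no further merging is possible, the remaining units move independently of each other, and the regions they cover are components of a shield.

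The government does not control the order of revisions or the realization of its signals. It therefore makes repeated random attempts, judging each by the aggregate effort that follows. After a success it carries out the optimal static disclosure in small steps, which preserves the network term with high probability.

### 4.2 Networks on which pessimism costs nothing

A class of graphs is *hereditary* if it is closed under taking induced subgraphs.

**Theorem 3 (Worst ratio on a class of networks).** *Let $\mathcal G$ be a nonempty hereditary class. Let $\rho$ be the infimum of $|I|/|J|$ over the bipartite graphs in $\mathcal G$ with sides $I$ and $J\neq\emptyset$ in which every vertex of $J$ has degree at least $k$, with $\rho=\infty$ if there are none. Then*
$$\inf_{G\in\mathcal G}\frac{s_k(G)}{\alpha(G)}=\min\{1,\rho\}.$$

By (1) and Theorem 1, this is the fraction of the optimistic value that can be guaranteed throughout the class as $\eta\to0$.

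**Corollary 1.** *The worst ratio takes the following values.*

| Class of networks | $\inf s_k(G)/\alpha(G)$ |
|---|---|
| No induced even cycle (includes forests and chordal graphs) | $1$ |
| Claw-free, i.e. no induced $K_{1,3}$ | $1$ |
| Maximum degree at most $\Delta$ | $\min\{1,\lceil r\rceil/\Delta\}$ |
| Planar | $0$ if $r\le2$; $\ 1/2$ if $2<r\le3$; $\ 1$ if $r>3$ |

### 4.3 Illustration of main results

**Example 1 (Silence can be far from optimal).** Let $b(y;\iota)=1-\kappa_\iota e^{-y}$ with $\kappa_h>\kappa_l>c$, as in Example 1 of [1]. Then $e^*$ is strictly concave, so no disclosure is statically optimal. On a star whose hub alone exerts effort, silence yields $e_0$ forever. By Theorem 2 and Corollary 1, a finite campaign yields $(n-1)e_0$ in the limit.

**Example 2 (One edge can decide the value).** Let $r\le2$. Take the path $1,2,3,4$ and join it completely to a set $W$ of $q\ge3$ mutually non-adjacent vertices. At target $1$, the potential of the game (see Appendix A.1) is
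$$2-(1-z_1-z_2)^2-(1-z_3-z_4)^2-2z_2z_3+\sum_{w\in W}z_w\Big(2-z_w-2\sum_{i=1}^4z_i\Big).$$
The equilibria supported on the path have aggregate effort $2$, and the potential is strictly lower at all nearby profiles outside this set.

These equilibria can nevertheless be escaped. A shield other than $V$ is disconnected, so it lies within the path or within $W$. One inside the path would have to contain both ends, and none of $\{1,4\}$, $\{1,2,4\}$, $\{1,3,4\}$ is a shield. One inside $W$ must equal $W$. Hence $s_2=\alpha=q$.

If we add the edge between $1$ and $4$, then $\{1,3\}$ becomes a $2$-shield and the network term falls to $2$. It returns to $q$ as soon as $r>2$.

**Example 3 (A single wave is not enough).** Theorem 1 fails at $\eta=0$. Let $e^*(\mu)=1+\varepsilon\mu$ with $\varepsilon$ small. On the five-vertex path, where $s_2=\alpha=3$, start at the equilibrium $e_0(\frac14,\frac34,0,\frac34,\frac14)$. Stop the process when $x_1-x_2$ or $x_5-x_4$ has moved by more than $1/20$.

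Until then the middle vertex stays inactive. A revision by $1$ or $2$ moves $x_1+x_2$ to the current target, and changes $x_1-x_2$ by the same amount with a fair random sign. When $\eta=0$ the target is a martingale in an interval of length $\varepsilon$. So the stopped process $x_1-x_2$ is a martingale of variance at most $\varepsilon^2$, and the same holds for $x_5-x_4$. By Doob's inequality, under any policy the aggregate effort stays at most $2(1+\varepsilon)$ forever with probability $1-O(\varepsilon^2)$.

## 5 Discussion and Conclusion

### 5.1 Policy implications

Repeated announcements have a use that the static model does not show: they rearrange who bears the cost of precautions. This makes disclosure valuable even under preferences for which it lowers the expected effort of an isolated individual.

The results also connect information design with the other interventions discussed in [1]. A subsidy that changes $c$ can change the network term, but only by moving $r$ across an integer. A restriction on contacts raises the network term by removing the shields of smallest independence number, and Example 2 shows that cutting one link can be enough.

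### 5.2 Conclusions

With myopic individuals and a slowly changing infection level, the product form of [1] survives, with $s_{\lceil r\rceil}(G)$ in place of $m(G)$. The asymptotically optimal policies still need no knowledge of the network.

The guarantee is a long-run one. Our policies wait for unlikely sequences of revisions, and we prove no rate of convergence that is uniform in $G$. Fast campaigns should not be expected in general, since for $r>2$ they would solve the NP-hard maximum independent set problem on cubic graphs. We have not treated discounting, forward-looking individuals, or the second objective of [1], the probability of being safe.

## A Analysis and proofs of results

Throughout, $s=s_k(G)$ and $C=C_{e^*}(\mu_0)$.

### A.1 Preliminary analysis

Since $\mathrm{BR}_{i,a}(x)=a\,\mathrm{BR}_{i,1}(x/a)$, we often work with the normalized profile $z^t=x^t/e^*(\mu_t)\in X$. For $z\in X$ define
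$$\Psi(z)=2|z|-\sum_i z_i\mathcal E_i(z),\qquad d_i(z)=\max\{1-\mathcal E_i(z),-z_i\},\qquad D(z)=\sum_i d_i(z)^2 .$$
Here $\Psi$ is twice the potential of [4], and $d_i$ is the change in $z_i$ when $i$ revises at target $1$. Thus $D$ vanishes exactly at the equilibria for target $1$. We call the aggregate effort of such an equilibrium a *level* of $G$.

**Lemma 1.** *For $z\in X$:*

1. $\Psi(\mathrm{BR}_{i,1}(z))-\Psi(z)\ge d_i(z)^2$.
2. $\big|\Psi(z)-|z|\big|\le n^2r\sqrt{D(z)}$.

*Moreover, $G$ has finitely many levels.*

*Proof.* Put $y=1-\sum_{j\in N_i}z_j$. As a function of $z_i$, $\Psi$ is a constant minus $(z_i-y)^2$. The gain from a revision is $d_i^2$ if $y\ge0$, and is $z_i^2-2z_iy\ge d_i^2$ if $y<0$.

Next, $\Psi(z)-|z|=\sum_i z_i(1-\mathcal E_i(z))$. In each term one factor has absolute value $|d_i|$ and the other has absolute value at most $nr$. This gives part 2.

Finally, equilibria $z,z'$ with the same support satisfy $|z|=\sum_iz_i\mathcal E_i(z')=\sum_iz'_i\mathcal E_i(z)=|z'|$. ∎

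**Lemma 2 (Beliefs move slowly).** *Under any policy and from any starting belief,*
$$\sum_{t=1}^T\mathbb E(\mu_{t+j}-\mu_t)^2\le j\,(1+2\eta T).$$

*Proof.* Write $(\mu_{t+j}-\mu_t)^2=(\mu_{t+j}^2-\mu_t^2)-2\mu_t(\mu_{t+j}-\mu_t)$. The first terms sum to at most $j$. By (2), the conditional mean of $\mu_{t+j}-\mu_t$ given the history through period $t$ has absolute value at most $j\eta$. ∎

**Lemma 3 (Play stays near equilibrium).** *There is a constant $K=K(n,r)$ with the following property. If, given any history, the belief changes at most $B$ times in expectation during the next $T$ periods, then over those periods*
$$\sum_t\mathbb E\,D(z^t)\le K(B+1),\qquad \frac1T\sum_t\mathbb E\big|\Psi(z^t)-|z^t|\big|\le n^2r\sqrt{K(B+1)/T}.$$

*Proof.* By Lemma 1, the gain $\Psi(\mathrm{BR}_{i_t,1}(z^t))-\Psi(z^t)$ has mean at least $\mathbb E\,D(z^t)/n$. On each stretch of constant belief these gains telescope to at most $\max_X\Psi-\min_X\Psi$. This proves the first bound. The second follows from Lemma 1(2) and Jensen's inequality. ∎

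**Lemma 4.** *Suppose that everyone revises at least once during a stretch of periods in which all targets are at most $a$. If the resulting profile $x$ vanishes outside $U$, then $|x|\le a\,\alpha(G[U])$.*

*Proof.* Start with $S$ equal to the support of $x$. Let $v$ be the member of $S$ whose last revision came latest. At that revision the other members of $S$ already had their final efforts. Since $x_v>0$, the revision made $\mathcal E_v$ equal to the target. So $v$ and its neighbours in $S$ have total final effort at most $a$. Delete them from $S$ and repeat. The chosen vertices form an independent subset of $U$. ∎

### A.2 Proof of Proposition 1

**Part 1.** Initially the profile vanishes outside $U$ and each component of $G[U]$ carries total effort at least $1$. Every revision preserves both properties. A reviser outside $U$ receives at least $k\ge r$ from its neighbours, so it stays at zero. A reviser $i\in U$ has $\mathcal E_i\ge1$ afterwards, and all of this effort lies in the component of $i$.

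**Part 2.** Since $1\le k-1<r$, we can choose $a$ and $\delta>0$ with
$$a-\delta>1,\qquad (k-1)a+2\delta<r .$$
Apart from the final revisions at $e_0$, all targets below lie between $a-\delta$ and $(k-1)a+2\delta$.

*Step 1: Transfers.* Let $u,v$ be adjacent, with $\mathcal E_u(x),\mathcal E_v(x)\in[a-\delta,a+\delta]$. Then any amount up to $x_u$ can be moved from $u$ to $v$ without changing the other efforts.

To move $\varepsilon\le\min\{\delta,x_u\}$, let $v$ revise at target $\mathcal E_v(x)+\varepsilon$ and then let $u$ revise at target $\mathcal E_u(x)$, both computed at the original profile. This raises $x_v$ by $\varepsilon$ and lowers $x_u$ by $\varepsilon$. It leaves $\mathcal E_u$ and $\mathcal E_v$ unchanged, so it can be repeated.

*Step 2: Reaching an independent set.* Among the profiles reachable from $x$ with targets in $(1,r)$, take one whose support $S$ has the fewest elements. As long as some member of $S$ would change its effort by more than $\delta$ on revising at $a$, let it revise. This process stops, by Lemma 1(1).

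By minimality, no revision by a member of $S$ can result in zero effort. At the end, therefore, $|\mathcal E_i-a|\le\delta$ for all $i\in S$. If $S$ contained an edge, a transfer would shrink the support. So $S$ is independent, and one more revision by each member gives $a\mathbf 1_S$.

*Step 3: Three moves.* From $a\mathbf 1_I$, with $I$ independent, we can reach $a\mathbf 1_{I'}$ in each of the following cases.

- **Add.** A vertex $v\notin I$ has no neighbour in $I$, and $I'=I\cup\{v\}$.
- **Swap.** A vertex $v\notin I$ has $d$ neighbours in $I$ with $1\le d\le k-1$, and $I'=(I\setminus N_v)\cup\{v\}$.
- **Merge.** Adjacent vertices $v,v'\notin I$ have $N_v\cap I=\{u\}$ and $N_{v'}\cap I=\{u'\}$ with $u\ne u'$, and $I'=(I\setminus\{u,u'\})\cup\{v\}$.

An addition is one revision at $a$. For the other two moves we raise the effort $y$ of $v$ from $0$ to $a$ in increments $\varepsilon=\min\{\delta,a-y\}$.

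In a swap, suppose the neighbours of $v$ in $I$ each exert $a-y$. Then $\mathcal E_v=y+d(a-y)\in[a,(k-1)a]$. Let $v$ revise at $\mathcal E_v+\varepsilon$, and then let those neighbours revise at $a$. This replaces $y$ by $y+\varepsilon$.

In a merge, no other active vertex is adjacent to the induced path $u,v,v',u'$. We take the efforts on this path through the cycle
$$
\begin{aligned}
(a-y,\ y,\ 0,\ a-y)&\to(a-y,\ 0,\ y,\ a-y)\\
&\to(a-y,\ 0,\ y+\varepsilon,\ a-y-\varepsilon)\\
&\to(a-y,\ y+\varepsilon,\ 0,\ a-y-\varepsilon)\\
&\to(a-y-\varepsilon,\ y+\varepsilon,\ 0,\ a-y-\varepsilon).
\end{aligned}
$$
The first three arrows are transfers: from $v$ to $v'$, from $u'$ to $v'$, and from $v'$ to $v$. In each, both vertices involved have $\mathcal E\in\{a,a+\varepsilon\}$, so Step 1 applies. The last arrow is a revision by $u$ at $a$. Again $y$ is replaced by $y+\varepsilon$.

*Step 4: Finding a shield.* We claim that from any independent set, the moves lead to a set consisting of one vertex from each component of $G[U]$, for some $k$-shield $U$. We use induction on the number of vertices, the graph with no vertices being trivial.

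Let $I$ be a smallest nonempty set reachable by moves, and place tokens labelled $1,\dots,q$ on its vertices. A swap with $d=1$ moves one token along an edge, and we call it a *slide*. Slides are reversible. A *configuration* is a placement of the tokens reachable from $I$ by slides. By minimality, no configuration admits a merge or a swap with $d\ge2$.

Suppose that in some configuration two different tokens can slide to $v$ and $v'$ respectively. Then $v\ne v'$, and they are not adjacent, since otherwise a merge would be possible. Hence each slide remains possible after the other. Applying this to the reverse of a slide shows that a slide also creates no new slide for another token. Consequently, two consecutive slides by different tokens can be performed in the opposite order.

Let $R_j$ be the set of positions of token $j$ over all configurations. It is connected. By reordering, every position in $R_j$ can be reached from $I$ by a sequence $\sigma$ of slides of token $j$ alone. Such a sequence remains valid after a slide of any other token, because that slide can be performed after $\sigma$ and then moved to the front. We can therefore position the tokens one after another, and every element of $R_1\times\dots\times R_q$ is a configuration. It follows that the sets $R_j$ are disjoint and have no edges between them. They are the components of $G[R]$, where $R=\bigcup_jR_j$.

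Now let $w\notin R$ have a neighbour in $R$, and count the tokens adjacent to $w$. The count is never $1$, since a token could then slide to $w$. It is never in $\{2,\dots,k-1\}$, by minimality. It is positive in some configuration, and a slide changes it by at most one. Since $k\ge2$, it is at least $k$ in every configuration. Place each token on a non-neighbour of $w$ whenever its set $R_j$ contains one. In this configuration the count is the number of sets $R_j$ to which $w$ is completely joined, so there are at least $k$ of them.

Let $G'$ be obtained by deleting $R$ and all its neighbours. Moves in $G'$ are valid in $G$ in the presence of $I$. Apply the induction hypothesis to the empty set in $G'$, obtaining a $k$-shield $U'$ of $G'$. Then $U=R\cup U'$ is a $k$-shield of $G$, and we have reached a set with one vertex in each of its components. This proves the claim.

*Step 5: Filling the shield.* Let $J$ be a maximum independent set of $G[U]$. Slide each token within its component to a vertex of $J$, and add the remaining vertices of $J$. Finally, let every member of $J$ revise at $e_0$. ∎

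### A.3 Proof of Theorem 1

**Part 1.** Take a shield $U$ with $\alpha(G[U])=s$ and start from the equilibrium in Proposition 1(1). All later profiles vanish outside $U$.

Fix an integer $L$ and $\varepsilon>0$. The probability that someone fails to revise during $L$ given periods is at most $n(1-1/n)^L$. By Lemma 4,
$$\mathbb E|x^{t+L}|\le s\,\mathbb E\max_{0\le j<L}e^*(\mu_{t+j})+n^2r(1-1/n)^L .$$
By uniform continuity, there is $K_\varepsilon$ such that $e^*(\mu')\le e^*(\mu)+\varepsilon+K_\varepsilon(\mu'-\mu)^2$ for all $\mu,\mu'$. Also $\mathbb E\mu_t=\mu_0$, so $\mathbb E\,e^*(\mu_t)\le C$. Averaging over $t$ and using Lemma 2 gives, for every policy,
$$\mathcal O_\eta(\pi,x)\le s\,(C+\varepsilon+K_\varepsilon L^2\eta)+n^2r(1-1/n)^L .$$
Let $\eta\to0$, and then let $L\to\infty$ and $\varepsilon\to0$.

**Part 2.** We first construct policies that serve all graphs with at most $\bar n$ vertices. There are finitely many such graphs, so all constants can be chosen uniformly over them. The symbol $o(1)$ refers to $\eta\to0$ and is uniform over these graphs and over histories.

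By Lemma 1, choose $\gamma\in(0,\frac12)$ so that none of these graphs has a level in $[j-2\gamma,j)$ for any integer $j$. Fix $\varepsilon\in(0,\gamma)$ and put $\tau=\lceil1/\eta\rceil$.

*Step 1: Trials.* For each graph and each $x\in X$, Proposition 1(2) gives a sequence of revisions ending at a profile $x'$ with $\Psi(x'/e_0)\ge s$. Revisions are continuous, so the same sequence gives $\Psi(x'/e_0)>s-\gamma/4$ from all starting points near $x$. By compactness, finitely many sequences suffice for all the graphs and starting points.

Convert their targets into beliefs. This gives a finite list $\mathcal L$ of belief sequences in $(0,1)$, each ending at $\mu_0$. Let $L$ be their maximum length. Choose $\beta>0$ so that $[\beta,1-\beta]$ contains all these beliefs as well as $[\mu_0/2,(1+\mu_0)/2]$.

A *trial* has three stages.

1. Stay silent for $\tau$ periods. Since $(1-\eta)^\tau<\frac12$, the belief is then in $[\beta,1-\beta]$.
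2. Draw a sequence uniformly from $\mathcal L$. In each period, send a binary signal that produces the next belief of the sequence with probability $\beta$. Abandon the trial if the other signal occurs.
3. If the sequence is completed, the belief is $\mu_0$. Stay silent for $\tau$ periods, and record the average of $|x^t|/e_0$ over them as the *score*.

The signals in stage 2 exist. The right-hand side of (2) is some $\hat\mu\in[\beta,1-\beta]$, so if the desired posterior is $\nu$, the other posterior $(\hat\mu-\beta\nu)/(1-\beta)$ lies in $[0,1]$. For small $\eta$, a trial lasts at most $3\tau$ periods.

Define $p$ by $2p=(\beta/\bar n)^L/|\mathcal L|$. With probability at least $2p$, the sequence drawn suits the current profile, it is completed, and the individuals revise in the required order. Stage 3 then begins with $\Psi>s-\gamma/4$.

During stage 3, $\Psi$ does not decrease. By Lemma 3 with $B=0$ and Markov's inequality, the score is within $\gamma/4$ of the average of $\Psi$, except with probability $o(1)$. So for small $\eta$, whatever the history:

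- a trial scores at least $s-\gamma/2$ with probability at least $p$;
- the probability that it does so and ends with $\Psi<s-\gamma$ is $o(1)$.

*Step 2: Searching without knowing $s$.* Choose $M$ with $(1-p)^M<\varepsilon$. For $j=\bar n,\bar n-1,\dots,1$ in turn, run $M$ trials, and stop the whole search as soon as a trial scores at least $j-\gamma/2$. The search lasts at most $3\bar nM\tau$ periods. With probability at least $1-\varepsilon-o(1)$, it stops at some $j\ge s$, with belief $\mu_0$ and a profile $x$ satisfying
$$\Psi(x/e_0)\ge s-\gamma. \tag{3}$$

*Step 3: Disclosing in small steps.* Fix an integer $H$ and let $T=H\tau$. Suppose the belief is $\mu_0$ and (3) holds, and number the following periods from $1$. We give a policy, independent of the network, for which
$$\frac1T\sum_{t=1}^T\mathbb E|x^t|\ge(s-\varepsilon)(C-\varepsilon)-o(1). \tag{4}$$

Suppose first that $C>e_0$. Then $C$ is the value at $\mu_0$ of the chord of $e^*$ between two beliefs $\mu^-<\mu_0<\mu^+$. Consider the grid $(\mu_0+\theta\mathbb Z)\cap[\mu^-,\mu^+]$, with $\theta>0$ so small that:

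- its end points satisfy $g^-<\mu_0<g^+$, and their chord has value at least $C-\varepsilon$ at $\mu_0$;
- changing $\mu$ by $\theta$ changes $\Psi(x/e^*(\mu))$ by at most $\gamma$, for all $x\in X$.

From an interior grid point $g$, move the belief to $g\pm\theta$ with probabilities $\sqrt\eta\pm\eta(\mu_0-g)/(2\theta)$. From an end point $g$, move one step inward with probability $\eta|\mu_0-g|/\theta$. Otherwise keep the belief unchanged. For small $\eta$ these are valid probabilities, they satisfy (2), and the chance of a change in any period is at most $2\sqrt\eta$.

Since $\eta T\le2H$, Lemma 2 bounds the expected number of changes by $B=(1+4H)/\theta^2$, which does not depend on $\eta$. At interior points a change has probability exactly $2\sqrt\eta$. The expected time spent there is thus at most $B/(2\sqrt\eta)=o(T)$. As $\mathbb E\mu_t=\mu_0$ and $e^*$ agrees with the chord at $g^\pm$,
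$$\frac1T\sum_{t=1}^T\mathbb E\,e^*(\mu_t)\ge C-\varepsilon-o(1). \tag{5}$$
If instead $C=e_0$, stay silent. The belief then never changes, so (5) and the argument below still apply.

It remains to show that the network term is preserved. The set
$$Z=\{z\in X: s-2\gamma\le\Psi(z)\le s-\varepsilon\}$$
is compact. It contains no equilibrium, since $\Psi(z)=|z|$ at an equilibrium and no level lies in this range. So $D$ is bounded below on $Z$ by a positive constant. By Lemma 3, the expected number of periods with $z^t\in Z$ is at most a constant $B'$ independent of $\eta$.

By (3), $\Psi(z^1)\ge s-2\gamma$. Revisions do not lower $\Psi$, and a change of belief lowers it by at most $\gamma$. Since $\varepsilon<\gamma$, the first fall of $\Psi(z^t)$ below $s-2\gamma$ requires a change of belief immediately after a period in $Z$. This has probability at most $2\sqrt\eta\,B'=o(1)$.

Hence the expected number of periods with $\Psi(z^t)\le s-\varepsilon$ is $o(T)$. Since $|x^t|=e^*(\mu_t)|z^t|$, inequality (4) follows from (5) and the second bound of Lemma 3.

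*Step 4: The policy.* Divide time into blocks of length $(3\bar nM+H)\tau$. In each block, run the search. If it accepts a trial, run Step 3. Stay silent for the rest of the block. This policy observes only aggregate effort. Whatever the history, its expected average effort in a block is at least
$$\frac{H}{3\bar nM+H}\,(1-\varepsilon)(s-\varepsilon)(C-\varepsilon)-o(1).$$

Take $\varepsilon$ small and then $H$ large. We obtain $\eta_{\bar n}>0$ and, for each $\eta\le\eta_{\bar n}$, a policy that earns at least $sC-1/\bar n$ from every $x\in X$ on every graph with at most $\bar n$ vertices. We may assume that $\eta_{\bar n}$ decreases strictly to $0$. Let $\pi_\eta$ be the policy constructed for $\bar n$ when $\eta_{\bar n+1}<\eta\le\eta_{\bar n}$. This proves part 2, and the two parts together give the limit. ∎

### A.4 Proof of Theorem 2

Take $\bar n=n$ in Appendix A.3. Repeat stages 1 and 2 of a trial until a sequence is completed with $\Psi(x/e_0)>s-\gamma/4$. For every $\eta\in(0,1]$, each attempt succeeds with probability at least $2p$, so one eventually does. Then stay silent forever.

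From that point the belief equals $\mu_0$ and $\Psi(z^t)$ is nondecreasing. Lemma 3 gives $\sum_t\mathbb E\,D(z^t)<\infty$, so $D(z^t)\to0$ almost surely. Every limit point of $z^t$ is therefore an equilibrium, and by Lemma 1(2), $|z^t|$ converges to $\lim_t\Psi(z^t)$. This limit is a level above $s-\gamma/4$, so it is at least $s$.

Conversely, under any finite campaign, $\mu_t\to\mu_0$ and everyone revises infinitely often, almost surely. From the equilibrium of Theorem 1(1), Proposition 1(1) and Lemma 4 give $\limsup_t|x^t|\le se_0$. ∎

### A.5 Proof of Theorem 3

In a bipartite graph of the stated kind, $I$ is a $k$-shield and $J$ is independent, so $s_k/\alpha\le|I|/|J|$. Together with $s_k\le\alpha$, this gives one inequality.

For the other, let $U$ be a $k$-shield of $G\in\mathcal G$, let $S$ be a maximum independent set of $G$, and put $J=S\setminus U$. If $J$ is empty, then $\alpha(G[U])=\alpha(G)$. Otherwise, form $I$ by choosing one vertex from each component of $G[U]$ to which some vertex of $J$ is completely joined.

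The graph $G[I\cup J]$ is a bipartite member of $\mathcal G$ in which every vertex of $J$ has degree at least $k$. Hence $|I|\ge\rho|J|$. The chosen components contain no vertex of $S$, so $I$ and $S\cap U$ are disjoint and their union is independent. Therefore
$$\alpha(G[U])\ge\rho|J|+|S\cap U|\ge\min\{1,\rho\}\,\alpha(G).\qquad∎$$

#### A.5.1 Proof of Corollary 1

Consider a bipartite graph as in Theorem 3. It has at least $k|J|\ge2|J|$ edges.

If $|I|<|J|$, it has more edges than vertices and so contains a cycle. A shortest cycle is induced and even. It also has more than $2|I|$ edges, so some vertex of $I$ is the centre of an induced $K_{1,3}$. This proves the first two rows.

If all degrees are at most $\Delta$, then $k|J|\le\Delta|I|$. For $k\le\Delta$, the graph $K_{k,\Delta}$ gives equality.

If the graph is planar, Euler's formula gives $k|J|\le2(|I|+|J|)$. Thus $|I|\ge|J|$ for $k\ge4$, and $|I|\ge|J|/2$ for $k=3$. The latter bound is approached by taking $I$ and $J$ to be the vertices and faces of a large planar triangulation, joined by incidence, for which $|J|=2|I|-4$. For $k=2$, the planar graphs $K_{2,q}$ give ratios tending to $0$. ∎
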